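# THE SHARP MESH-POINT ERROR OF EULER'S METHOD FOR COERCIVE PROBLEMS WITH MEASURABLE OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Euler's discretization, with step $h=1/N$, of a coercive optimal control problem with $C^2$ data and a convex control constraint. Any bounded measurable optimal control can be redefined on the rationals, independently of $N$, so that suitable discrete local minimizers have error $O(h\,d(N^2))$ at the mesh points, where $d$ counts divisors. In a smooth example, no redefinition improves this order along a sequence of meshes, and the rate $O(h)$ fails even under repeated halving. If the sampling points of the control may depend on the mesh, the error is $O(h)$.

## 1. Introduction.

Hager and Dontchev [7], with full details in [3], prove that Euler's discretization of a coercive control problem has local minimizers whose error at the mesh points is $O(h+\tau(u^*;h))$. Here the optimal control $u^*$ is Riemann integrable, and $\tau(u^*;h)$ is its averaged modulus of smoothness [14]: the integral over $t$ of the oscillation of $u^*$ on $[t-h/2,t+h/2]\cap[0,1]$. An optimal control, however, is determined only almost everywhere, and all the mesh points together form a null set. We therefore ask: *what is the error at the mesh points for the best representative of $u^*$, and is any regularity of $u^*$ needed?*

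No regularity is needed, and the answer depends on the factorization of $N=1/h$. Under coercivity, one representative gives the error $O(h\,d(N^2))$ on all fine uniform meshes (Theorem 2). This is $O(h)$ for prime $N$, it is $O(h\log(1/h))$ for powers of two, and in general it is at most

$$h\cdot 3^{(1+o(1))\log N/\log\log N}.$$

In the worst case, neither the logarithm nor the base 3 can be improved (Theorem 4). The loss occurs because different meshes share points. When each mesh may sample $u^*$ at points of its own, the error is $O(h)$, and the $L^1$ control error is within $O(h)$ of twice the best possible (Theorem 3). If $u^*$ is sampled at the mesh points without being redefined, the error can be comparable to $\tau(u^*;h)$ and can tend to zero arbitrarily slowly (Theorem 5). As in [7], the upper bounds assert the existence of discrete local minimizers. They make no claim about global ones.

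Later error estimates rest on more regularity of the control. Dontchev and Hager [4] treat state constraints, and Dontchev, Hager and Veliov [5] treat Runge–Kutta schemes, in both cases for Lipschitz controls. Alt, Felgenhauer and Seydenschwanz [1] treat bang-bang controls of bounded variation. Dontchev, Krastanov and Veliov [6] derive Lipschitz continuity from coercivity and an additional isolatedness condition. For measurable controls, Sager, Bock and Diehl [13] obtain first-order approximations of trajectories by rounding among finitely many modes, but the rounded controls need not be discrete minimizers.

Our proofs use the vector balancing argument of Bárány and Grinberg [2], the contraction argument of Robinson [11] in the form developed in [3], and a computation with reduced fractions that goes back to Lehmer [10]. Divisibility is known to affect the almost everywhere convergence of translated Riemann sums; see Jessen [8] and Rudin [12]. For random sampling of measurable integrands, which gives order $h^{1/2}$, see Kruse and Wu [9].

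## 2. Abstract result.

This section contains the quadrature theorem behind the upper bounds. Throughout, $I=[0,1]$, $h=1/N$, $t_i=ih$, and $c$ is a generic constant independent of the mesh. We write $\varphi$ for Euler's function, $\mu$ for the Möbius function, and $\nu(q)$ for the number of distinct primes dividing $q$.

The first lemma is the Bárány–Grinberg theorem [2] applied to Riemann sums. We include the short proof.

**LEMMA 1.** *Let $G\subset I$ have full measure, and let $\Psi:G\to R^\ell$ be measurable with $|\Psi|\le M$. For every $N$ there are points $s_i\in G\cap(t_i,t_{i+1})$ such that*

$$\Big|\sum_{i<k}\Psi(s_i)-N\int_0^{t_k}\Psi(t)\,dt\Big|\le 2\ell M,\qquad 0\le k\le N. \tag{1}$$

*Proof.* In finite dimensions, the mean of a bounded function lies in the convex hull of its values. Thus the mean $m_i$ of $\Psi$ on $(t_i,t_{i+1})$ is a finite convex combination $\sum_j\theta_{ij}\Psi(s_{ij})$ with $s_{ij}\in G\cap(t_i,t_{i+1})$.

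We update the weights in steps $k=1,\dots,N$. At step $k$, consider all nonnegative arrays $(\theta_{ij})_{i<k}$ that vanish wherever the current weights vanish and satisfy

$$\sum_j\theta_{ij}=1\quad(i<k),\qquad \sum_{i<k}\sum_j\theta_{ij}\Psi(s_{ij})=\sum_{i<k}m_i .$$

These arrays form a polytope containing the current weights. Replace the current weights by a vertex. A vertex has at most $k+\ell$ positive entries, so at most $\ell$ indices $i<k$ carry more than one positive weight.

After step $N$, let $s_i$ be any $s_{ij}$ with positive weight. An index that has a single positive weight after step $k$ is never changed again. Hence $\sum_{i<k}(\Psi(s_i)-m_i)$ is a sum of at most $\ell$ vectors, each of length at most $2M$. ∎

**THEOREM 1.** *Let $\Gamma\subset I\times R^m$ be compact, let $\Phi:\Gamma\to R^\ell$ be Lipschitz, and let $u:I\to R^m$ be measurable. Suppose that there are a set $G\subset I$ of full measure and a constant $L$ such that*

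$$\text{for all } s\in G,\ t\in I \text{ there is } v \text{ with } (t,v)\in\Gamma \text{ and } |v-u(s)|\le L|t-s|. \tag{2}$$

*Then there is a function $\tilde u$, equal to $u$ at the irrationals, such that $(r,\tilde u(r))\in\Gamma$ for every rational $r\in[0,1)$ and*

$$\Big|h\sum_{i<k}\Phi(t_i,\tilde u(t_i))-\int_0^{t_k}\Phi(t,u(t))\,dt\Big|\le c\,h\,d(N^2) \tag{3}$$

*for all $N\ge1$ and $0\le k\le N$.*

*Proof.* Let $F_q$ be the set of fractions in $[0,1)$ whose reduced denominator is $q$, so that $F_1=\{0\}$. The mesh $\{t_0,\dots,t_{N-1}\}$ is the disjoint union of the sets $F_q$ with $q\mid N$. Let $Z_q(t)$ be the number of elements of $F_q$ less than $t\in I$. Then $\sum_{q\mid N}Z_q(t)=\lceil Nt\rceil$, and Möbius inversion gives

$$Z_q(t)-\varphi(q)t=\sum_{e\mid q}\mu(q/e)\big(\lceil et\rceil-et\big),\qquad |Z_q(t)-\varphi(q)t|\le 2^{\nu(q)}. \tag{4}$$

Fix $q$ and list $F_q$ as $r_0<\dots<r_{\varphi(q)-1}$. By (2) with $t=s$, the function $\Psi(s)=\Phi(s,u(s))$ is defined on $G$. Apply Lemma 1 to $\Psi$ on the mesh with $\varphi(q)$ cells, and call the resulting points $s_j$. Since $Z_q(r_j)=j$, (4) yields

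$$|r_j-s_j|\le \frac{2^{\nu(q)}+1}{\varphi(q)}.$$

Define $\tilde u(r_j)$ to be the vector $v$ supplied by (2) for $s=s_j$ and $t=r_j$. The sets $F_q$ are disjoint, so this defines $\tilde u$ at every rational in $[0,1)$. Elsewhere put $\tilde u=u$.

The Lipschitz continuity of $\Phi$ gives

$$\sum_j|\Phi(r_j,\tilde u(r_j))-\Psi(s_j)|\le c\,2^{\nu(q)}.$$

Use (1) with $k=Z_q(t)$, and use (4) to move the upper limit of integration from $Z_q(t)/\varphi(q)$ to $t$. We obtain

$$\Big|\sum_{r\in F_q,\ r<t}\Phi(r,\tilde u(r))-\varphi(q)\int_0^t\Psi(s)\,ds\Big|\le c\,2^{\nu(q)},$$

with $c$ independent of $q$ and $t$. Now take $t=t_k$ and sum over $q\mid N$. Estimate (3) follows from

$$\sum_{q\mid N}\varphi(q)=N,\qquad \sum_{q\mid N}2^{\nu(q)}=\prod_{p^a\| N}(2a+1)=d(N^2). \tag{5}$$

∎

We also record the classical bound

$$d(N^2)\le 3^{(1+o(1))\log N/\log\log N}. \tag{6}$$

To see it, put $y=\log N/(\log\log N)^3$. The primes $p\le y$ contribute at most $(1+2\log_2N)^y$ to the product in (5). For the other primes we have $2a+1\le3^a$, and their exponents sum to at most $\log N/\log y$. In particular, $h\,d(N^2)=O(h^{1-\beta})$ for every $\beta>0$.

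## 3. Euler's method.

Consider the problem

$$
\begin{aligned}
&\text{minimize } \int_I g(x(t),u(t))\,dt\\
&\text{subject to } \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\quad x(0)=a,
\end{aligned}\tag{7}
$$

over $x\in W^{1,\infty}(I;R^n)$ and $u\in L^\infty(I;R^m)$, with $U$ closed and convex. Let $(x^*,u^*)$ be a solution, with cost $J^*$. Our smoothness assumption is that $(x^*(t),u^*(t))$ lies almost everywhere in a compact set $K$, and that $f$ and $g$ are $C^2$ on an open set containing $K$.

Put $H(x,u,\lambda)=g(x,u)+\lambda^Tf(x,u)$, and let $\lambda^*$ solve $\dot\lambda=-H_x(x^*,u^*,\lambda)$ with $\lambda(1)=0$. Gradients are columns, and the argument $[t,v]$ means evaluation at $(x^*(t),v,\lambda^*(t))$. The first-order condition is

$$H_u[t,u^*(t)]^T(w-u^*(t))\ge0\quad\text{for all } w\in U,\ \text{ a.e. } t. \tag{8}$$

Let $A,B,Q,S,R$ denote $f_x,f_u,H_{xx},H_{xu},H_{uu}$ evaluated at $[t,u^*(t)]$. Our coercivity assumption is that, for some $\alpha>0$,

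$$\int_I\big(\xi^TQ\xi+2\xi^TSw+w^TRw\big)\,dt\ge\alpha\int_I|w|^2\,dt \tag{9}$$

whenever $w\in L^\infty$, $w(t)\in U-U$ a.e., $\dot\xi=A\xi+Bw$, and $\xi(0)=0$. For Riemann integrable $u^*$, the discrete coercivity assumed in [7] implies (9) by passage to the limit.

The discrete problem is

$$
\begin{aligned}
&\text{minimize } J_h(u)=h\sum_{i=0}^{N-1}g(x_i,u_i)\\
&\text{subject to } x_{i+1}=x_i+hf(x_i,u_i),\quad u_i\in U,\quad x_0=a,
\end{aligned}\tag{10}
$$

and its adjoint equation is

$$\lambda_i=\lambda_{i+1}+hH_x(x_i,u_i,\lambda_{i+1}),\qquad\lambda_N=0. \tag{11}$$

We identify a sequence $(u_i)$ with the step function equal to $u_i$ on $[t_i,t_{i+1})$. Then $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ denote the $L^p$ norm and the $L^2$ inner product. For a discrete solution $(x^h,u^h)$ with adjoint $\lambda^h$, set

$$\Delta_h=\max_{0\le i\le N}|x^*(t_i)-x_i^h|+\max_{0\le i\le N}|\lambda^*(t_i)-\lambda_i^h|+|J^*-J_h(u^h)|.$$

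**THEOREM 2.** *Under the smoothness assumption and (9), there is a function $\tilde u$, equal to $u^*$ at the irrationals, with the following property. For every sufficiently large $N$, problem (10) has a strict local minimizer $(x^h,u^h)$ such that*

$$\max_{i<N}|\tilde u(t_i)-u_i^h|+\max_{i<N}\Big|f(x^*(t_i),\tilde u(t_i))-\frac{x^h_{i+1}-x^h_i}{h}\Big|+\Delta_h\le c\,h\,d(N^2).$$

**THEOREM 3.** *Under the same assumptions, for every sufficiently large $N$ there are points $s_i\in(t_i,t_{i+1})$ and a strict local minimizer $(x^h,u^h)$ of (10) such that*

$$\max_{i<N}|u^*(s_i)-u^h_i|+\Delta_h\le ch,\qquad \|u^*-u^h\|_1\le ch+2\inf_w\|u^*-w\|_1,$$

*where the infimum is over all step functions on the mesh.*

We begin with a reduction. If $U$ is a point, both theorems are the classical estimate for Euler's method. Otherwise, we pass to coordinates in the affine hull of $U$ and assume that $U$ has interior points. Then $U-U$ is a neighborhood of the origin, so (9) holds for all $w\in L^2$ by scaling and density.

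Take $w$ in (9) to be a fixed vector on $[s,s+\beta]$ and zero elsewhere. The terms containing $\xi$ are $O(\beta^2)$. Hence the eigenvalues of $R(s)$ are at least $\alpha$ at every Lebesgue point $s<1$ of $R$. We write this as $R(s)\succeq\alpha$.

Let $K_\delta$ be the closed $\delta$-neighborhood of $K$, and fix $\delta>0$ so that $f$ and $g$ are $C^2$ near $K_{2\delta}$. Define $\Gamma$ as the set of $(t,v)\in I\times U$ satisfying

$$(x^*(t),v)\in K_\delta,\qquad H_{uu}[t,v]\succeq\alpha/2,\qquad H_u[t,v]^T(w-v)\ge0\ \text{ for all } w\in U .$$

This set is compact. Let $G$ be the set of $s$ at which $u^*(s)\in U$, $(x^*(s),u^*(s))\in K$, $R(s)\succeq\alpha$, and (8) holds. This set has full measure. Finally, define

$$\Phi(t,v)=\big(f[t,v],\ H_x[t,v],\ g[t,v],\ v,\ |v|^2\big).$$

Since $x^*$ and $\lambda^*$ are Lipschitz, $\Phi$ is Lipschitz on $\Gamma$.

**LEMMA 2.** *Condition (2) holds for $u=u^*$.*

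*Proof.* Let $s\in G$ and $u=u^*(s)$. By uniform continuity there are $\rho,\theta>0$, independent of $s$, such that $(x^*(t),v)\in K_\delta$ and $H_{uu}[t,v]\succeq\alpha/2$ whenever $|t-s|\le\theta$ and $|v-u|\le\rho$.

For $|t-s|\le\theta$, let $v$ minimize $H[t,\cdot]$ over the points of $U$ within distance $\rho$ of $u$. The variational inequalities for $v$ and for $u$ give

$$\frac\alpha2|v-u|^2\le(H_u[t,v]-H_u[t,u])^T(v-u)\le(H_u[s,u]-H_u[t,u])^T(v-u).$$

Thus $|v-u|\le c|t-s|$. Decrease $\theta$ so that $c\theta<\rho$. The ball constraint is then inactive, so $v$ satisfies the variational inequality on all of $U$, and $(t,v)\in\Gamma$.

For $|t-s|>\theta$, choose $s_j\in G$ with $s_j\to t$ and $u^*(s_j)$ convergent, and let $v$ be the limit. Then $(t,v)\in\Gamma$ and $|v-u|\le(\operatorname{diam}K)\,|t-s|/\theta$. ∎

The next lemma shows that only the accumulated quadrature error matters. The errors on individual cells may cancel.

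**LEMMA 3.** *There are constants $\varepsilon_0>0$ and $c$ with the following property. Suppose that $(t_i,v_i)\in\Gamma$ for $0\le i<N$ and*

$$\varepsilon:=h+\max_{0\le k\le N}\Big|h\sum_{i<k}\Phi(t_i,v_i)-\int_0^{t_k}\Phi(t,u^*(t))\,dt\Big|\le\varepsilon_0. \tag{12}$$

*Then (10) has a strict local minimizer with $\|u^h-v\|_\infty+\Delta_h\le c\varepsilon$.*

*Proof.* Let $A_i,B_i,Q_i,S_i,R_i$ be $f_x,f_u,H_{xx},H_{xu},H_{uu}$ evaluated at $[t_i,v_i]$. These matrices are uniformly bounded, and $R_i\succeq\alpha/2$. Define a linear operator $\mathcal H$ by

$$(\mathcal Hw)_i=R_iw_i+S_i^T\xi_i+B_i^T\zeta_{i+1},$$

where

$$
\begin{aligned}
\xi_{i+1}&=\xi_i+h(A_i\xi_i+B_iw_i),&\xi_0&=0,\\
\zeta_i&=\zeta_{i+1}+h(A_i^T\zeta_{i+1}+Q_i\xi_i+S_iw_i),&\zeta_N&=0.
\end{aligned}
$$

Gronwall's inequality gives $\max|\xi_i|+\max|\zeta_i|\le c\|w\|_2$. Summation by parts shows that $\mathcal H$ is symmetric and that

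$$\langle\mathcal Hw,w\rangle=h\sum_i\big(\xi_i^TQ_i\xi_i+2\xi_i^TS_iw_i+w_i^TR_iw_i\big).$$

*Step 1: discrete coercivity.* We claim that, if $\varepsilon_0$ is small,

$$\langle\mathcal Hw,w\rangle\ge\frac\alpha4\|w\|_2^2\quad\text{for all } w. \tag{13}$$

Suppose not. Then there is a sequence of meshes and data, indexed by $j$, with $\varepsilon^j\to0$, $\|w^j\|_2=1$, and $\langle\mathcal H^jw^j,w^j\rangle<\alpha/4$.

The last two components of $\Phi$ in (12) show that $v^j\to u^*$ weakly in $L^2$ and that $\|v^j\|_2\to\|u^*\|_2$. Hence $v^j\to u^*$ strongly. The step functions $A^j,\dots,R^j$ therefore converge boundedly and in measure to $A,\dots,R$.

Pass to a subsequence along which $w^j$ converges weakly to some $w$. The piecewise linear interpolants of $\xi^j$ are bounded in $W^{1,2}$, so we may also assume that $\xi^j\to\xi$ uniformly. Taking limits in the summed state equation gives $\dot\xi=A\xi+Bw$ and $\xi(0)=0$. The terms of the quadratic form containing $Q^j$ and $S^j$ converge to the corresponding terms in (9). For the remaining term, write

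$$\langle R^jw^j,w^j\rangle=\langle R^jw,w\rangle+2\langle R^jw,w^j-w\rangle+\langle R^j(w^j-w),w^j-w\rangle .$$

Here $R^jw\to Rw$ strongly in $L^2$, and $\|w^j-w\|_2^2\to1-\|w\|_2^2$. Consequently

$$\liminf_j\,\langle\mathcal H^jw^j,w^j\rangle\ge\alpha\|w\|_2^2+\frac\alpha2(1-\|w\|_2^2)\ge\frac\alpha2 .$$

This contradiction proves (13).

*Step 2: the linearized problem.* By (13), for each $y$ there is a unique $u=\Sigma(y)\in U^N$ such that

$$\langle\mathcal H(u-v)+y,\ u'-u\rangle\ge0\quad\text{for all } u'\in U^N.$$

Because $U^N$ is a product, this inequality holds separately for each index. Thus $w=\Sigma(y)-\Sigma(y')$ satisfies

$$w_i^T(\mathcal Hw)_i\le|w_i|\,|y_i-y_i'|.$$

Summing and using (13) gives $\|w\|_2\le(4/\alpha)\|y-y'\|_2$. The inequality for a single index gives $(\alpha/2)|w_i|\le|y_i-y'_i|+c\|w\|_2$. Hence there is $\gamma>0$, independent of $N$ and $v$, such that

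$$\|\Sigma(y)-\Sigma(y')\|_\infty\le\gamma\|y-y'\|_\infty. \tag{14}$$

By the definition of $\Gamma$, we have $\Sigma(p)=v$ for $p_i=H_u[t_i,v_i]$.

*Step 3: the nonlinear problem.* Let $\mathcal B=\{u\in U^N:\|u-v\|_\infty\le\rho\}$. For $u\in\mathcal B$, let $x$ and $\lambda$ be given by (10) and (11). By (12),

$$x_k-x^*(t_k)=h\sum_{i<k}\big(f(x_i,u_i)-f[t_i,v_i]\big)+O(\varepsilon),$$

$$\lambda_k-\lambda^*(t_k)=h\sum_{i\ge k}\big(H_x(x_i,u_i,\lambda_{i+1})-H_x[t_i,v_i]\big)+O(\varepsilon).$$

If $\rho$ and $\varepsilon_0$ are small, induction and Gronwall's inequality applied to the first identity show that $(x_i,u_i)$ stays in $K_{2\delta}$. We then apply Gronwall's inequality backward to the second identity, using $|\lambda^*(t_{i+1})-\lambda^*(t_i)|\le ch$. Together these give

$$\max_k|x_k-x^*(t_k)|+\max_k|\lambda_k-\lambda^*(t_k)|\le c(\|u-v\|_\infty+\varepsilon). \tag{15}$$

The $L^2$ gradient of $J_h$ is $\mathcal G(u)_i=H_u(x_i,u_i,\lambda_{i+1})$. Its derivative $\mathcal G'(u)$ is given by the formulas defining $\mathcal H$, with the matrices evaluated at $(x_i,u_i,\lambda_{i+1})$. By (15), these arguments are within $c(\rho+\varepsilon)$ of the ones used for $\mathcal H$. Uniform continuity and Gronwall's inequality therefore allow us to fix $\rho$ and $\varepsilon_0$ so that

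$$\|\mathcal G'(u)-\mathcal H\|\le\min\{1/(2\gamma),\ \alpha/8\}\quad\text{for } u\in\mathcal B, \tag{16}$$

in both the $L^\infty$ and the $L^2$ operator norm.

Define $T(u)=\Sigma(\mathcal G(u)-\mathcal H(u-v))$. By (14) and (16), $T$ has Lipschitz constant $1/2$ on $\mathcal B$ in the $L^\infty$ norm. By (14) and (15),

$$\|T(v)-v\|_\infty\le\gamma\|\mathcal G(v)-p\|_\infty\le c\varepsilon .$$

Decrease $\varepsilon_0$ so that the right side is at most $\rho/4$. Then $T$ maps $\mathcal B$ into itself. Its fixed point $u^h$ satisfies $\|u^h-v\|_\infty\le2c\varepsilon\le\rho/2$, and $\langle\mathcal G(u^h),u-u^h\rangle\ge0$ for all $u\in U^N$. By (13) and (16),

$$J_h(u)\ge J_h(u^h)+\frac{\alpha}{16}\|u-u^h\|_2^2\quad\text{for } u\in\mathcal B,$$

so $u^h$ is a strict local minimizer. The state and adjoint estimates follow from (15). The cost estimate follows from (15) and the component $g$ of $\Phi$ in (12). ∎

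*Proof of Theorem 2.* By Lemma 2, Theorem 1 applies to $u^*$ and provides $\tilde u$. With $v_i=\tilde u(t_i)$ we have $\varepsilon\le ch\,d(N^2)$, which tends to zero by (6). Lemma 3 gives the estimates for the control and for $\Delta_h$. The difference quotient of $x^h$ equals $f(x_i^h,u_i^h)$, so its estimate follows from the Lipschitz continuity of $f$ on $K_{2\delta}$. ∎

*Proof of Theorem 3.* For $s\in[t_i,t_{i+1})$, put

$$\kappa(s)=\frac1h\int_{t_i}^{t_{i+1}}|u^*(t)-u^*(s)|\,dt.$$

The triangle inequality gives $\int_I\kappa\le2\|u^*-w\|_1$ for every step function $w$ on the mesh. Apply Lemma 1 to $\Psi(s)=(\Phi(s,u^*(s)),\kappa(s))$, which is bounded on $G\cap[0,1)$ independently of $N$. This yields the points $s_i$.

By Lemma 2 there are $v_i$ with $(t_i,v_i)\in\Gamma$ and $|v_i-u^*(s_i)|\le Lh$. Hence $\varepsilon\le ch$, and Lemma 3 gives the first estimate. The second follows from

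$$\|u^*-u^h\|_1\le ch+h\sum_i\kappa(s_i)\le ch+\int_I\kappa(s)\,ds .$$

∎

## 4. Lower bounds.

Let $E\subset(0,1)$ be a union of disjoint open intervals whose endpoints accumulate only at 0. Choose $\sigma\in C^\infty(R)$ with $|\sigma|\le1$, positive on $E$ and negative on $(0,1)\setminus\overline E$. Let $U$ be any closed interval containing $[-1,1]$, possibly the whole line. With state $x=(y,z)$, consider

$$
\begin{aligned}
&\text{minimize }\int_I\big[(u^2-1)^2+\sigma(y)(u^3-3u)\big]\,dt\\
&\text{subject to }\dot y=1,\quad\dot z=u,\quad u\in U,\quad y(0)=z(0)=0.
\end{aligned}\tag{17}
$$

Here $g_u=(u^2-1)(4u+3\sigma)$. As a function of $u\in U$, the integrand therefore has exactly two local minimizers, $u=\pm1$, with values $\mp2\sigma$. The optimal control is unique up to a null set: $u^*=1$ on $E$ and $u^*=-1$ elsewhere. It is Riemann integrable.

The dynamics are affine, the variation of $y$ vanishes, and $g$ does not depend on $z$. The left side of (9) is thus $\int_I(8+6|\sigma|)w^2\,dt$, and (9) holds with $\alpha=8$. The discrete problem separates over $i$, and its local minimizers are exactly the sequences with $u_i^h=\pm1$.

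For a function $\tilde u:I\to R$ and a discrete local minimizer, put

$$e_N=\max_{i<N}|\tilde u(t_i)-u^h_i|+\max_{i\le N}|x^*(t_i)-x^h_i|.$$

**THEOREM 4.** *There is a problem of the form (17) for which the following statements hold for every function $\tilde u$ and every choice of discrete local minimizers.*

(a) *Along some sequence $N\to\infty$, both*

$$e_N\ge\frac{h\,d(N^2)}{108}\qquad\text{and}\qquad e_N\ge h\cdot3^{(1-o(1))\log N/\log\log N}.$$

(b) *For infinitely many powers of two $N$, $\ e_N\ge\frac1{72}\,h\log_2N$.*

*Proof.* Projecting $\tilde u$ onto $[-1,1]$ does not increase $e_N$. We may therefore assume that $\chi=(1+\tilde u)/2$ takes values in $[0,1]$. Since $z^h_k=h\sum_{i<k}u_i^h$, we have

$$\Big|h\sum_{i<k}\tilde u(t_i)-\int_0^{t_k}u^*(t)\,dt\Big|\le e_N .$$

Subtracting two such relations gives, for any mesh points $t_j\le t_k$,

$$\Big|\sum_{j\le i<k}\chi(t_i)-N\operatorname{meas}(E\cap[t_j,t_k])\Big|\le Ne_N. \tag{18}$$

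For $k\ge2$, define integers $P_k$ and $b_k$ as follows.

- If $k$ is even, $P_k$ is the product of the first $k$ primes congruent to 2 modulo 3, and $b_k$ is a prime between $8^k$ and $2\cdot8^k$.
- If $k$ is odd, $P_k=2^k$ and $b_k=8^k$.

The intervals $[j/b_k,(j+1)/b_k)$ contained in $[2^{-k},2^{1-k}]$ will be called the *periods of block $k$*. Their number $n_k$ satisfies

$$n_k\ge2^{-k}b_k-2\ge4^k-2\ge d(P_k^2),$$

since $d(P_k^2)$ is $3^k$ or $2k+1$. Let $E$ be the union of the open first thirds of all periods of all blocks.

Fix $k$, drop it from the notation, and put

$$D=\max\{Ne_N:\ N=bq,\ q\mid P\}.$$

We will prove that

$$3D+1\ge d(P^2)/6. \tag{19}$$

For $r\in\{0,1/P,\dots,(P-1)/P\}$, let $\bar\chi(r)$ be the average of $\chi((j+r)/b)$ over the $n$ periods of the block. Set $\psi(r)=\bar\chi(r)-1$ for $r<1/3$ and $\psi(r)=\bar\chi(r)$ for $r>1/3$. The finest mesh bounds $\sum|\psi|$ from above, and the coarser meshes bound it from below.

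First take $N=bP$, and split each period at its first mesh point beyond the first third. The left part contains $\lceil P/3\rceil$ mesh points and meets $E$ in a set of measure $1/(3b)$. The right part does not meet $E$. By (18), the sum of $1-\chi$ over the left part is at most $D+1$, and the sum of $\chi$ over the right part is at most $D$. All these terms are nonnegative, so averaging over the periods gives

$$\sum_r|\psi(r)|\le2D+1. \tag{20}$$

Next take $N=bq$ with $q\mid P$, and apply (18) to the whole block. After division by $n$,

$$\Big|\sum_{i<q}\bar\chi(i/q)-\frac q3\Big|\le\frac Dn .$$

This holds for every divisor of $P$, so Möbius inversion gives

$$\Big|\sum_{r\in F_q}\bar\chi(r)-\frac{\varphi(q)}3\Big|\le2^{\nu(q)}\frac Dn,\qquad q\mid P. \tag{21}$$

We now count the elements of $F_q$ below $1/3$, as in [10]. For $e\mid P$, let $\eta(e)=\pm1$ be congruent to $e$ modulo 3. Then $\lceil e/3\rceil-e/3=1/2+\eta(e)/6$. Every prime factor of $P$ is congruent to $-1$, so $\eta(e)=\mu(e)$ when $e$ is squarefree. For $q>1$, formula (4) therefore gives

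$$Z_q(1/3)-\frac{\varphi(q)}3=\frac{\eta(q)}6\sum_{e\mid q}\mu(e)\eta(e)=\frac{\eta(q)}6\,2^{\nu(q)}.$$

For $q=1$ the left side equals $2/3$. Since $\sum_{F_q}\psi=\sum_{F_q}\bar\chi-Z_q(1/3)$, it follows from (21) that

$$\sum_{r\in F_q}|\psi(r)|\ge2^{\nu(q)}\Big(\frac16-\frac Dn\Big).$$

Sum over $q\mid P$, and use (5) and $n\ge d(P^2)$. The result is $\sum_r|\psi(r)|\ge d(P^2)/6-D$. Together with (20), this proves (19).

For large $k$ we have $d(P_k^2)\ge12$. By (19), there is then an $N=b_kq$ with $q\mid P_k$ and

$$Ne_N\ge d(P_k^2)/36 .$$

These values of $N$ tend to infinity with $k$.

If $k$ is odd, $N$ is a power of two, $\log_2N\le4k$, and $d(P_k^2)=2k+1$. This proves (b).

If $k$ is even, then $Ne_N\ge3^k/36$, while $d(N^2)\le3^{k+1}$ because $b_k$ is prime. This is the first inequality in (a). The prime number theorem for arithmetic progressions gives $\log N\le\log(b_kP_k)=(1+o(1))\,k\log k$. Hence $k\ge(1-o(1))\log N/\log\log N$, which gives the second inequality. ∎

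Theorem 4 has a consequence that involves no representative of $u^*$. Suppose that the mesh in this example is repeatedly halved, and that each new local minimizer keeps the control values of its predecessor at the old mesh points. Let $\tilde u$ be given by these common values. Then (b) shows that the state error alone is at least $\frac1{72}h\log_2N$ infinitely often. The $O(h)$ solutions of Theorem 3 must therefore keep changing sign at old mesh points.

The values $\tilde u(r)$ constructed for Theorem 2 are strict local minimizers of the Hamiltonian, but they may differ from $u^*(r)$ even where $u^*$ is continuous. Our last result shows that such changes are necessary.

**THEOREM 5.** *Let $\beta_N$ be positive numbers tending to zero. There are a problem of the form (17) and infinitely many $N$ such that*

$$e_N\ge\max\{\beta_N,\ \tau(u^*;h)/36\}$$

*for every discrete local minimizer and every $\tilde u$ that agrees with $u^*$ at the points of continuity of $u^*$.*

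*Proof.* Define periods and the numbers $n_k$ as above, but choose the integers $b_k\ge2^{k+2}$, $k\ge2$, successively so large that

$$\beta_{b_k}\le2^{-k}/6,\qquad 1+2\sum_{j<k}n_j\le2^{-k}b_k .$$

Let $E$ be the union of the open middle thirds of the periods, and take $N=b_k$.

At the mesh points in block $k$, the function $u^*$ is continuous and equals $-1$, so $\chi=0$ there. Applying (18) to the block gives

$$e_N\ge hn_k/3\ge2^{-k}/6\ge\beta_N .$$

The oscillation of $u^*$ never exceeds 2, and $u^*$ has $2\sum_{j<k}n_j$ jumps to the right of $2^{1-k}$. Therefore

$$\tau(u^*;h)\le2\Big(2^{1-k}+h+2h\sum_{j<k}n_j\Big)\le6\cdot2^{-k}\le36\,e_N .$$

∎
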